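\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ra}{R^{\mathrm{ad}}_M}
\newcommand{\Rs}{R^{\mathrm{st}}_M}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\Large\bf Batched Learning with Asynchronous Seasonal Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a multi-armed bandit with horizon $T$ in which the mean reward of arm $k$ has period $T_k$. A policy that reacts to every observation achieves regret $\tilde O(\sqrt{Td})$ with $d=\sum_kT_k$, however large the least common multiple $Q$ of the periods may be. We ask how often the policy has to revise its plan, and find that the answer depends on $Q$. For a fixed number of arms, we give a policy with $M$ batches and regret
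\[
\tilde O\Big(d\,(T/d)^{1/(2-2^{1-M})}+d^{1/3}\big(\min\{T,Q\}/M\big)^{2/3}\Big).
\]
We prove matching lower bounds for all periods when $M$ is at most polylogarithmic, and for all periods and all $M$ when there are two arms. Thus $O(\log\log T)$ batches recover the fully sequential rate if $Q\le T^{3/4}d^{1/4}$, whereas for $Q\ge T$ no constant number of batches improves on the rate of explore-then-commit. Over all periods with sum of order $d=T^a$, the number of batches needed in the worst case is $(T/d)^{1/4}$ if the review dates are fixed in advance and $\min\{d,(T/d)^{1/4}\}$ if they are adaptive, up to factors $T^{o(1)}$. The lower bounds use slow beats between the periods, together with Behrend's construction from additive combinatorics.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Seasonal decisions are usually made through a calendar. A retailer fixes which promotion will run on each day of the next quarter, and an advertiser books a placement for each hour of the next month. The action changes from one epoch to the next, but the calendar is redrawn only at occasional reviews. A firm that is still learning its seasonal patterns needs to know how many reviews to hold.

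\citet{CWW} model such learning as a multi-armed bandit (MAB) in which arm $k$ has its own period $T_k$. The environment as a whole repeats only after $Q=\lcm(T_1,\dots,T_K)$ epochs, which may exceed the horizon $T$. A main insight of their work is that this long cycle can be ignored. By treating each phase of each arm as an \emph{effective arm}, they obtain regret $\tilde O(\sqrt{Td})$, where $d=\sum_kT_k$. Their policy, however, holds a review after every epoch of its second stage.

There is reason to expect that very few reviews would do. Stationary bandits need only $O(\log\log T)$ of them, and so do linear bandits with i.i.d.\ contexts. In the periodic model every effective arm returns at regular intervals, and the entire schedule of phases is known beforehand.

This expectation fails. Whether a phase of one arm is worth testing depends on the phases of the other arms that it meets. Asynchronous cycles drift against each other, as two slightly mistuned strings produce a slow beat. An effective arm can therefore be plainly inferior for a long time and then become competitive for a short while. Testing it early is expensive, and testing it at the right time is useless unless a review follows promptly. We determine the cost of this effect.

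\subsection{Novelty and Contribution}
\noindent\textbf{Formulation.} We allow the decision-maker (DM) at most $M$ batches. She knows the periods, so the difficulty that we find is unrelated to estimating them. The periods may be any integers with $d\le T$, and the number of arms $K$ is regarded as a constant.

\medskip\noindent\textbf{Algorithm.} We give an elimination policy whose reviews are evenly spaced until one joint cycle has passed and spread out rapidly afterwards. Its regret is $\tilde O(\Phi_M)$ (Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:phi}
\Phi_M=d\Big(\frac Td\Big)^{\gamma_M}+d^{1/3}\Big(\frac HM\Big)^{2/3},\qquad
\gamma_M=\frac1{2-2^{1-M}},\qquad H=\min\{T,Q\}.
\end{equation}
The first term is the familiar cost of batching a bandit with $d$ arms. The second is the cost of asynchrony.

\medskip\noindent\textbf{Analysis.} Our main contribution is to show that the second term is necessary.
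\begin{itemize}
\item For two arms, $\Phi_M$ is the minimax rate for every pair of periods and every $M$ (Theorem~\ref{thm:two}).
\item For any number of arms and \emph{every} vector of periods, $\Phi_M$ is the minimax rate when $M$ is at most polylogarithmic (Theorem~\ref{thm:all}). In this range the arithmetic of the periods matters only through $Q$.
\item For every $a\in(0,1)$, there are periods of order at most $T^a$ for which the dependence on $M$ in \eqref{eq:phi} is also sharp (Theorem~\ref{thm:short}). This determines the worst-case number of batches (Corollary~\ref{cor}). At $a=1/5$, it is $T^{1/5+o(1)}$ even with adaptive review dates.
\end{itemize}
As an example, take five arms and $P=\lceil T^{1/5}\rceil$. The periods $(P,P,P,P,P)$ and $(P,P+1,\dots,P+4)$ have the same fully sequential regret, $T^{3/5}$ up to logarithms. The first vector attains it with $O(\log\log T)$ batches. For the second, the regret is $T^{11/15}$ up to logarithms with two batches, and it remains so with any polylogarithmic number.

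\subsection{Literature Review}
The model and the notion of an effective arm are due to \citet{CWW}. In discussing lower bounds, they remark that number-theoretic relations among the periods affect the regret. For fixed $K$, their own bounds confine any such effect to logarithmic factors when every observation can be used at once. We show that it becomes polynomial under batching. Other periodic models include competing with periodic action sequences \citep{Oh} and Gaussian process bandits with a common period \citep{Cai}. We know of no earlier analysis of batching with asynchronous periods.

For stationary arms, \citet{Perchet} and \citet{Gao} establish the exponent $\gamma_M$ and show that $\Theta(\log\log T)$ batches give the sequential rate. \citet{Gao} also show that adaptive review dates do not improve this rate. We use the review schedule of these papers once a joint cycle has passed, and Lemma~\ref{lem:base} adapts the lower bound argument of \citet{Gao}. \citet{Esf} treat batched adversarial rewards and point to non-stationary models as an open direction, and \citet{Qiao} study review dates that are imposed on the learner.

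With one coordinate per effective arm, our problem is a linear contextual bandit in dimension $d$, apart from the normalization of the parameter. For i.i.d.\ contexts, $O(\log\log T)$ batches suffice \citep{Han,Ruan,Zhang}. For adversarial contexts, \citet{Han} obtain regret $\tilde O(\sqrt{Td}+dT/M)$ and show that order $\sqrt T$ batches are necessary. Their adversary withholds a direction until it matters. A periodic environment cannot do that, since every effective arm is available once per period. Neither answer describes our problem, where $\tilde O((T/d)^{1/4})$ batches always suffice and $\log\log T$ can be far too few.

The policy combines successive elimination \citep{EvenDar} with the doubling argument of \citet{APS}. The lower bounds use Selberg's trigonometric minorant \citep{Mont} and the digit construction of \citet{Behrend}. The latter appears in the form used to check a sum in multiparty communication \citep{CFL,LPS}. These tools are classical; what is new is their use to build slow variation out of short periods.

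\medskip\noindent\textbf{Paper Outline.} Section~\ref{sec:model} states the model and Section~\ref{sec:policy} describes the policy. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:conc} concludes. Proofs omitted from the text are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}\label{sec:model}
There are $K\ge2$ arms and $T$ epochs. Pulling arm $k$ at epoch $t$ yields $Y_{k,t}=\mu_{k,t}+\epsilon_t$. The DM knows $T$ and the positive integers $T_1\ge\dots\ge T_K$, whose sum $d$ is at most $T$.

\begin{assumption}\label{a:mean}
The means satisfy $\mu_{k,t}\in[0,1]$ and $\mu_{k,t+T_k}=\mu_{k,t}$.
\end{assumption}
\begin{assumption}\label{a:noise}
The variables $\epsilon_t$ are independent, and $\E e^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

The \emph{phase} of arm $k$ at epoch $t$ is $t\bmod T_k$. An effective arm is an arm together with one of its phases, so there are $d$ effective arms.

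An \emph{$M$-batch policy} divides the horizon into at most $M$ batches at review dates $0=t_0<t_1<\cdots$. At date $t_j$, the DM chooses $t_{j+1}$ and all the actions $\pi_t$ for $t\in(t_j,t_{j+1}]$. She may use the rewards up to $t_j$ and an independent random seed. The policy is \emph{static} if its review dates are deterministic. The regret is
\[
R_T^\pi=\sum_{t=1}^T\big(\max_k\mu_{k,t}-\mu_{\pi_t,t}\big).
\]
Let $\Ra$ be the infimum, over $M$-batch policies, of the worst-case expected regret under Assumptions~\ref{a:mean} and~\ref{a:noise}. Define $\Rs$ in the same way with static policies, so that $\Ra\le\Rs$. Throughout, $M\ge2$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts, and $\|x\|$ is the distance from a real number $x$ to the nearest integer.

Our lower bounds use standard Gaussian noise. They also hold if the periods are unknown. They are unchanged if $T_k$ is required to be the least period, because such instances are dense and the expected regret of a policy is continuous in the means; see the proof of Theorem~3 of \citet{CWW}.

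\section{The Proposed Batched Learning Policy}\label{sec:policy}

\subsection{Stage One: Uniform Exploration}
The policy has one integer parameter $n\ge1$. In the first batch it pulls each arm $k$ for $nT_k$ consecutive epochs. Hence $t_1=nd$, and every effective arm is observed $n$ times. These observations limit the loss when an effective arm becomes competitive between two reviews.

\subsection{Stage Two: Elimination and Planning}
Let $N_{k,t}(\tau)$ be the number of epochs $s\le\tau$ with $\pi_s=k$ and $s\equiv t\pmod{T_k}$. Let $\hat\mu_{k,t}(\tau)$ be the average reward over those epochs, and set
\[
w_{k,t}(\tau)=\beta/\sqrt{N_{k,t}(\tau)},\qquad \beta=\sqrt{6\log T}.
\]
Algorithm~\ref{alg} keeps a set of active arms for every epoch and schedules the active arm whose current phase has been pulled least. The counts include pulls already scheduled in the same batch. They do not involve the rewards of that batch, so the whole batch can be planned at its start.

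\begin{algorithm}[ht]
\caption{Batched elimination with periodic arms}\label{alg}
\begin{algorithmic}[1]
\State Run stage one. Set $\A_0(t)=\{1,\dots,K\}$ for all $t$.
\For{$j=1,2,\dots$ while $t_j<T$}
\State For all $t$, with estimates and widths evaluated at $t_j$, set
\[
\A_j(t)=\Big\{k\in\A_{j-1}(t):\ \hat\mu_{k,t}+w_{k,t}\ge\max_{k'\in\A_{j-1}(t)}(\hat\mu_{k',t}-w_{k',t})\Big\}.
\]
\State For $t=t_j+1,t_j+2,\dots$ in turn, schedule $\pi_t\in\argmin_{k\in\A_j(t)}N_{k,t}(t-1)$.
\State Choose $t_{j+1}$ by one of the rules below, truncated at $T$, and execute the schedule up to $t_{j+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Static Reviews.} The static rule is
\begin{equation}\label{eq:grid}
t_{j+1}-t_j=\begin{cases}\lceil dn^{3/2}\rceil,& t_j<Q,\\[2pt] \lceil n\sqrt{d\,t_j}\,\rceil,& t_j\ge Q.\end{cases}
\end{equation}
After epoch $Q$, every combination of phases has already occurred, and it becomes safe to lengthen the batches.

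\medskip\noindent\textbf{Adaptive Reviews.} The adaptive rule lets $t_{j+1}$ be the first epoch at which the count of some effective arm reaches twice its value at $t_j$. This date can be read off the schedule at time $t_j$.

\section{Upper Bound for the Regret}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all periods and all $M\ge2$,
\[
\Rs\le CK\,\Phi_M\log^2T .
\]
Moreover, $\Ra\le C\sqrt{Td\log T}$ whenever $M\ge2+d\log_2T$.
\end{theorem}

The proof compares the information available when an action is planned with the number of pulls made by the time it is executed. Define
\[
b_t=\min_{k\in\A_j(t)}N_{k,t}(t_j)\quad\text{for }t\in(t_j,t_{j+1}],\ j\ge1,\qquad\quad u_t=N_{\pi_t,t}(t)\quad\text{for }t\ge1 .
\]
Stage one ensures $b_t\ge n$. Along the pulls of one effective arm, $u_t$ takes the values $1,2,\dots$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:pigeon}
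\sum_{t\le\tau}u_t^{-1/2}\le2\sqrt{d\tau}.
\end{equation}
The regret, however, is controlled by $b_t$.

\begin{lemma}\label{lem:step}
With probability at least $1-2/T$, the regret at every epoch $t>t_1$ is at most $4\beta b_t^{-1/2}$.
\end{lemma}

After a joint cycle, $b_t$ can be compared with $u_s$ at earlier epochs $s\equiv t\pmod Q$.

\begin{lemma}\label{lem:late}
Use rule \eqref{eq:grid} with $n^2d\ge T$. The sum of $b_t^{-1/2}$ over all batches $(t_j,t_{j+1}]$ with $j\ge1$ and $t_j\ge Q$ is at most $17nd\log_2T$.
\end{lemma}

During the first joint cycle there is no such comparison. Call an epoch $t>t_1$ \emph{stale} if $u_t>2b_t$. If $t\in(t_j,t_{j+1}]$ is stale, the scheduling rule shows that an arm $k$ attaining the minimum in $b_t$ satisfies
\begin{equation}\label{eq:stale}
N_{k,t}(t-1)\ge u_t-1\ge2N_{k,t}(t_j).
\end{equation}
A count can double only a few times, which limits the number of stale epochs.

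\begin{lemma}\label{lem:early}
Use rule \eqref{eq:grid} with $n^2d\ge T$. The sum of $b_t^{-1/2}$ over all batches $(t_j,t_{j+1}]$ with $j\ge1$ and $t_j<Q$ is at most $3nd+4Knd\log_2T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M_0=\min\{M,\,2+\lceil\log_2\log_2T\rceil\}$ and $M_1=M-M_0+1$, and choose
\[
n=\Big\lceil\max\big\{(T/d)^{\gamma_{M_0}},\ (H/(dM_1))^{2/3}\big\}\Big\rceil .
\]
For every $m\ge1$ we have $0\le\gamma_m-1/2\le2^{-m}$. Hence $n^2d\ge T$ and $(T/d)^{\gamma_{M_0}}\le2(T/d)^{\gamma_M}$. Together with $M_0M_1\ge M$, this gives $nd\le3M_0\Phi_M$. If $nd\ge T$, every policy satisfies the claimed bound, so suppose that $nd<T$.

We first count the batches. Each batch of stage two either ends the horizon or has length at least $dn^{3/2}$, and $M_1dn^{3/2}\ge H$. So unless the horizon has ended, $t_{M_1+1}\ge\max\{Q,dn^{3/2}\}$. Induction with the second case of \eqref{eq:grid} gives
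\[
t_{M_1+i-1}\ge\min\{T,\,dn^{2-2^{1-i}}\}\qquad(i\ge2).
\]
At $i=M_0$ the right side is $T$, so at most $M$ batches are used. By Lemmas~\ref{lem:step}--\ref{lem:early},
\[
\E R_T^\pi\le nd+2+4\beta(20+4K)\,nd\log_2T.
\]
Since $M_0\le C\sqrt{\log T}$, the first claim follows.

For the second claim, take $n=1$ and the adaptive rule. Each count doubles at most $\log_2T$ times, so there are at most $2+d\log_2T$ batches. By \eqref{eq:stale}, no epoch is stale. Lemma~\ref{lem:step} and \eqref{eq:pigeon} then give $\E R_T^\pi\le d+2+8\beta\sqrt{2dT}$.
\end{proof}

\section{Lower Bound for the Regret}\label{sec:lower}
The first term of $\Phi_M$ is present for all periods. It comes from treating the phases of arm~1 as separate stationary problems.

\begin{lemma}\label{lem:base}
For all periods and all $M\ge2$, $\ \displaystyle\Ra\ge\frac{c\,d\,(T/d)^{\gamma_M}}{K\min\{M,\log_2T\}^3}$.
\end{lemma}

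For the second term, we use arms $2,\dots,K$ to control when arm~1 is competitive. Call $S\subseteq\Z$ \emph{sifted} if $S=\bigcap_{k=2}^KS_k$, where $S_k$ is a union of residue classes modulo $T_k$. If arm $k$ has mean $1/2$ on $S_k$ and mean $1$ elsewhere, then a first arm with means near $1/2$ is competitive exactly on $S$.

Given a positive integer $L$, call a sifted set \emph{$L$-tuned} if there are real numbers $\theta$ and $\eta$ with
\begin{equation}\label{eq:tuned}
0<\eta\le\frac1{8ML},\qquad \eta-\theta\in\frac1{T_1}\Z,\qquad \|\theta(t-s)\|\le\eta L\quad\text{for all }s,t\in S .
\end{equation}
The number $\eta$ is the frequency of a slow beat. If $s,t\in S\cap[1,4ML]$ and $s\equiv t\pmod{T_1}$, then $\eta|t-s|=\|\eta(t-s)\|=\|\theta(t-s)\|$, and so
\begin{equation}\label{eq:short}
|t-s|\le L .
\end{equation}
Each phase of arm~1 is thus competitive during a single short stretch of these epochs. If no review falls in that stretch, the DM can act on that phase only with information bought earlier at a constant price per sample. The next lemma quantifies the loss. It holds even if the DM is told the means of arms $2,\dots,K$.

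\begin{lemma}\label{lem:window}
Let $T_1\le L\le T/(4M)$, and let $S$ be $L$-tuned.
\begin{enumerate}
\item[(a)] If each interval $((2j-1)L,2jL]$, $1\le j\le2M$, contains at least $V$ points of $S$, then $\Ra\ge\frac1{64}MV(T_1/L)^{1/3}$.
\item[(b)] If some $L$ consecutive integers include at least $V$ points of $S$, then $\Rs\ge\frac1{64}V(T_1/L)^{1/3}$.
\end{enumerate}
\end{lemma}

It remains to construct large tuned sets.

\subsection{Two Arms}
Every multiple $\eta$ of $1/Q$ can be written as $a_1/T_1+a_2/T_2$ with integers $a_1,a_2$. We take $\eta$ close to $1/H$ and let $S$ consist of the epochs at which the fractional part of $a_2t/T_2$ is small. This set has density of order $1/M$, and its short period spreads it evenly over time.

\begin{theorem}\label{thm:two}
If $K=2$, then $\Ra\ge c\,\Phi_M/\log^3T$ for all periods and all $M\ge2$.
\end{theorem}

\subsection{Arbitrary Periods}
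With more arms, we write $\eta=\sum_k\theta_k$ with $\theta_k\in T_k^{-1}\Z$ and confine each $t\theta_k$, $k\ge2$, to a short arc. There is a new obstacle. Arms $2,\dots,K$ may have a slow beat among themselves, which could concentrate $S$ in a few intervals that adaptive reviews would then cover. The next lemma chooses the frequencies so that $S$ nearly repeats every $2L$ epochs. It requires no coprimality.

\begin{lemma}\label{lem:clock}
There is a constant $A$, depending only on $K$, with the following property. Let $B=M^A$, suppose that $T_1\ge B$, and let $G$ be an integer with $96M\le G\le Q/B$. Then there are an integer $L\in[G/(48M),G/(24M)]$ and numbers $\theta_k\in T_k^{-1}\Z$ such that
\[
\frac1G\le\sum_{k=1}^K\theta_k\le\frac3G,\qquad \|2L\theta_k\|\le\frac1{288KM^2}\quad(2\le k\le K).
\]
\end{lemma}

\begin{theorem}\label{thm:all}
For all periods and all $M\ge2$, $\ \Ra\ge M^{-C_K}\,\Phi_M$.
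\end{theorem}

\subsection{Short Periods and Many Batches}
Theorem~\ref{thm:all} loses a power of $M$, partly because each arm imposes its own narrow arc. Theorem~\ref{thm:two} has no such loss, but two arms can have $Q\ge T$ only if $T_1\ge\sqrt T$. To obtain a sharp bound with short periods, we need to confine a sum of frequencies without confining its terms. Arms whose periods share prime factors can do this at a subpolynomial cost.

\begin{lemma}\label{lem:behrend}
Let $q_1,\dots,q_r$ be distinct primes with $r\ge2$, let $\theta\in(q_1\cdots q_r)^{-1}\Z$, and let $0<\omega\le1/2$. There are unions $S_{ij}$ of residue classes modulo $q_iq_j$ such that $S=\bigcap_{i<j}S_{ij}$ has density at least $\omega\exp(-C_r\sqrt{\log(1/\omega)})$, and $\|\theta(t-s)\|\le\omega$ for all $s,t\in S$.
\end{lemma}

Thus $\binom r2$ arms with short periods can play the role of the second arm in Theorem~\ref{thm:two}, as if it had period $q_1\cdots q_r$.

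\begin{theorem}\label{thm:short}
For every $a\in(0,1)$ there is $K$ such that, for all large $T$, some vector of $K$ periods has $d=\Theta(T^a)$, $Q=\Theta(T)$, and
\[
\Rs\ge e^{-C_a\sqrt{\log T}}\,\Phi_M\quad\text{for all }M\ge2,\qquad
\Ra\ge e^{-C_a\sqrt{\log T}}\,\Phi_M\quad\text{for }2\le M\le\frac d{16K}.
\]
\end{theorem}

We can now say how many reviews are needed. Let $T\to\infty$ with $K$ fixed and $d=\Theta(T^a)$, where $0<a<1$. Say that $M$ batches \emph{suffice} if they allow regret $T^{o(1)}\sqrt{Td}$. The first term of $\Phi_M$ is at most $2\sqrt{Td}$ once $M\ge\log_2\log_2T$. The second is at most $\sqrt{Td}$ exactly when $M\ge H/(T^{3/4}d^{1/4})$. Theorems~\ref{thm:upper}--\ref{thm:short} therefore give the following.

\begin{corollary}\label{cor}\leavevmode
\begin{enumerate}
\item[(a)] For any periods, $T^{o(1)}$ batches suffice if and only if $Q\le T^{3/4+o(1)}d^{1/4}$. In that case $\lceil\log_2\log_2T\rceil$ static batches suffice.
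\item[(b)] For two arms, the number of batches needed is $1+H/(T^{3/4}d^{1/4})$ up to a factor $T^{o(1)}$, with either static or adaptive reviews.
\item[(c)] For any periods, $T^{(1-a)/4+o(1)}$ static batches suffice, and so do $T^{\min\{a,(1-a)/4\}+o(1)}$ adaptive batches. For the periods of Theorem~\ref{thm:short}, neither exponent can be lowered.
\end{enumerate}
\end{corollary}

For $a<1/5$, part (c) shows that adaptive review dates can save a power of $T$ in the number of reviews, in contrast with the stationary case.

\section{Conclusion}\label{sec:conc}
The sum of the periods determines the regret of a DM who can revise her plan at will. Their least common multiple determines whether she can come close to that regret with few revisions, and the threshold is $Q\approx T^{3/4}d^{1/4}$. Our results leave three questions open.
\begin{itemize}
\item For a given vector of three or more periods, we have not determined the rate when $M$ is a power of $T$. Lemma~\ref{lem:behrend} uses common factors, and the answer may be different for pairwise coprime periods.
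\item We have treated $K$ as a constant. The best dependence on $K$ in the second term of \eqref{eq:phi} is unknown.
\item The period estimator of \citet{CWW} samples on a fixed schedule, so it costs one extra batch when their spectral conditions hold. Without such conditions, unknown periods may call for more reviews.
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Behrend(1946)]{Behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.
\bibitem[Cai et~al.(2021)]{Cai} H. Cai, Z. Cen, L. Leng, and R. Song. Periodic-GP: Learning periodic world with Gaussian process bandits. arXiv:2105.14422, 2021.
\bibitem[Chandra et~al.(1983)]{CFL} A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. \emph{STOC}, 1983.
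\bibitem[Chen et~al.(2020)]{CWW} N. Chen, C. Wang, and L. Wang. Learning and optimization with seasonal patterns. arXiv:2005.08088, 2020. Version of August 2021.
\bibitem[Esfandiari et~al.(2021)]{Esf} H. Esfandiari, A. Karbasi, A. Mehrabian, and V. Mirrokni. Regret bounds for batched bandits. \emph{AAAI}, 2021.
\bibitem[Even-Dar et~al.(2006)]{EvenDar} E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.}, 7:1079--1105, 2006.
\bibitem[Gao et~al.(2019)]{Gao} Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Han et~al.(2020)]{Han} Y. Han et~al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.
\bibitem[Linial et~al.(2019)]{LPS} N. Linial, T. Pitassi, and A. Shraibman. On the communication complexity of high-dimensional permutations. \emph{ITCS}, 2019.
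\bibitem[Montgomery(1994)]{Mont} H. L. Montgomery. \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.
\bibitem[Oh et~al.(2019)]{Oh} S. Oh, A. M. Appavoo, and S. Gilbert. Periodic bandits and wireless network selection. arXiv:1904.12355, 2019.
\bibitem[Perchet et~al.(2016)]{Perchet} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 44(2):660--681, 2016.
\bibitem[Qiao and Wu(2026)]{Qiao} M. Qiao and K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.
\bibitem[Ruan et~al.(2021)]{Ruan} Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem[Zhang et~al.(2021)]{Zhang} Z. Zhang, X. Ji, and Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.
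\end{thebibliography}

\appendix
\section{Table of Notations}
\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$d$, $Q$, $H$ & the sum of the periods, their least common multiple, and $\min\{T,Q\}$\\
$M$, $t_j$ & the allowed number of batches and the review dates\\
$\Rs$, $\Ra$ & the minimax regret with static and with adaptive review dates\\
$\gamma_M$, $\Phi_M$ & the exponent and the rate in \eqref{eq:phi}\\
$n$ & the number of pulls of each effective arm in stage one\\
$N_{k,t}(\tau)$ & the number of pulls, up to $\tau$, of arm $k$ in its phase at $t$\\
$\A_j(t)$ & the arms active for epoch $t$ after review $j$\\
$b_t$, $u_t$ & the least active count at the last review, and the current count of the arm pulled\\
$S$, $L$, $\eta$ & a sifted set, its length scale, and its beat frequency in \eqref{eq:tuned}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Main Results}\label{app:proofs}

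\subsection{Proofs in Section~\ref{sec:upper}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Fix an effective arm. Let $N(\tau)$ be its count at epoch $\tau$, and let $Z(\tau)$ be the sum of the noise over its pulls. Each action is chosen before its noise is drawn, so $\exp(\lambda Z(\tau)-\lambda^2N(\tau)/2)$ is a supermartingale. Stop it at the $i$th pull and take $\lambda=\pm\beta/\sqrt i$. The probability that this pull occurs with $|Z|>\beta\sqrt i$ is then at most $2e^{-\beta^2/2}=2T^{-3}$. A union bound over the $d\le T$ effective arms and over $i\le T$ shows that, with probability at least $1-2/T$, we have $|\hat\mu_{k,t}-\mu_{k,t}|\le w_{k,t}$ for all $k$ and $t$ at every review.

On this event, an arm $k^*$ that is optimal at $t$ belongs to every $\A_j(t)$. For $k\in\A_j(t)$, with all quantities evaluated at $t_j$,
\[
\mu_{k,t}+2w_{k,t}\ge\hat\mu_{k,t}+w_{k,t}\ge\hat\mu_{k^*,t}-w_{k^*,t}\ge\mu_{k^*,t}-2w_{k^*,t}.
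\]
For $t\in(t_j,t_{j+1}]$, both widths are at most $\beta b_t^{-1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:late}}]
Let $t\in(t_j,t_{j+1}]$, and let $1\le s\le t_j$ with $s\equiv t\pmod Q$. We claim that $u_s\le2b_t$. If $s\le t_1$, then $u_s\le n\le b_t$. Otherwise $s\in(t_i,t_{i+1}]$ for some $1\le i<j$. Every arm has the same phase at $s$ and at $t$, so $\A_j(t)=\A_j(s)\subseteq\A_i(s)$. By the scheduling rule at $s$, each $k\in\A_j(t)$ satisfies
\[
N_{k,t}(t_j)\ge N_{k,s}(s-1)\ge u_s-1 .
\]
Hence $u_s\le b_t+1\le2b_t$.

Let $\ell=t_{j+1}-t_j$. Each $t$ in the batch is congruent to at least $\lfloor t_j/Q\rfloor\ge t_j/(2Q)$ epochs $s\le t_j$, and each $s$ is congruent to at most $\ell/Q+1$ epochs of the batch. Averaging the claim over $s$ and using \eqref{eq:pigeon},
\[
\sum_{t_j<t\le t_{j+1}}b_t^{-1/2}\le\frac{2(\ell+Q)}{t_j}\sum_{s\le t_j}\sqrt{2/u_s}\le4\sqrt2\,(\ell+Q)\sqrt{d/t_j}.
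\]
Since $t_j\le n^2d$, we have $Q\le t_j\le n\sqrt{dt_j}$. Also $\ell\le2n\sqrt{dt_j}$, so the right side is at most $12\sqrt2\,nd\le17nd$. Finally, each such batch either ends the horizon or at least doubles $t_j$. As $t_1\ge2$, there are at most $\log_2T$ of them.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:early}}]
By \eqref{eq:pigeon}, the epochs that are not stale contribute at most $2\sqrt{2dT}\le3nd$. Charge each stale epoch to the effective arm in \eqref{eq:stale}. An effective arm is charged in at most $\log_2T$ batches, because its count doubles in each of them. These batches have length at most $\ell=2dn^{3/2}$, so a given phase of arm $k$ occurs at most $\lceil\ell/T_k\rceil\le2\ell/T_k$ times in each. The number of stale epochs is therefore at most
\[
\sum_kT_k\cdot\frac{2\ell}{T_k}\cdot\log_2T=4Kdn^{3/2}\log_2T .
\]
Each of them contributes at most $n^{-1/2}$.
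\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}
The noise is standard Gaussian throughout this subsection, and a phase always means a phase of arm~1. Only one reward is observed per epoch. We may therefore draw the noise independently for each arm and epoch, or for each successive pull of each effective arm, without changing the law of the observations. Regret is nonnegative at every epoch, so we may bound it phase by phase and add the results.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:base}}]
Let $\ell=\lfloor T/T_1\rfloor$, $\rho=\ell^{\gamma_M}$ and $\ell_j=\rho^{2-2^{1-j}}$. Then $\ell_0=1$, $\ell_M=\ell$ and $\ell_j=\rho\sqrt{\ell_{j-1}}$. Put $\Delta_j=1/(2M\sqrt{\ell_{j-1}})$. Give arms $2,\dots,K$ the constant mean $1/2$. Independently for each phase, give arm~1 the mean $1/2\pm\Delta_j$, with a uniform sign and a uniform $j\in\{1,\dots,M\}$.

Fix a policy and a phase $x$. Let $\PR_\Delta$ be the law under which this phase has mean $1/2+\Delta$ and the other phases follow the prior. Among the first $\ell$ occurrences of $x$, let $s_j$ be the number that lie in the first $j$ batches. Since $s_0<\ell_0$ and $s_M=\ell_M$, one of the events
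\[
\mathcal B_j=\{s_{j-1}<\ell_{j-1},\ s_j\ge\ell_j\},\qquad1\le j\le M,
\]
always occurs. Choose $j$ with $\PR_0(\mathcal B_j)\ge1/M$. Let $F$ be the fraction of the first $\lceil\ell_j\rceil$ occurrences of $x$ at which arm~1 is pulled.

On $\mathcal B_j$, all these actions are fixed by the start of batch $j$. Hence $\one_{\mathcal B_j}$ and $F\one_{\mathcal B_j}$ depend on the rewards of arm~1 in phase $x$ only through its first $\lceil\ell_{j-1}\rceil-1$ occurrences. By Pinsker's inequality, the total variation distance between their joint laws under $\PR_0$ and $\PR_{\pm\Delta_j}$ is at most $\Delta_j\sqrt{\ell_{j-1}}/2=1/(4M)$. The expected regrets in phase $x$ under the two signs thus add up to at least
\[
\Delta_j\ell_j\Big(\E_{\Delta_j}[(1-F)\one_{\mathcal B_j}]+\E_{-\Delta_j}[F\one_{\mathcal B_j}]\Big)\ge\Delta_j\ell_j\Big(\frac1M-\frac1{2M}\Big)=\frac\rho{4M^2}.
\]
Each of the two values has prior probability at least $1/(2M)$. Summing over phases gives $\Ra\ge T_1\ell^{\gamma_M}/(8M^3)$.

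Next use the two-point prior $1/2\pm1/(2\sqrt\ell)$. The same calculation, with all $\ell$ occurrences and the sure event in place of $\mathcal B_j$, has total variation distance at most $1/4$. It gives $\Ra\ge T_1\sqrt\ell/8$ for every $M$. We use this bound when $M>\log_2T$, in which case $\ell^{\gamma_M}\le2\sqrt\ell$. The lemma follows from $T_1\ge d/K$ and $\ell\ge T/(2d)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:window}}]
For $k\ge2$, let $\mu_{k,t}=1/2$ if $t\in S_k$ and $\mu_{k,t}=1$ otherwise. Give phase $x$ of arm~1 the mean $1/2+\delta\xi_x$, where the $\xi_x$ are independent uniform signs and
\[
\delta=\tfrac18(T_1/L)^{1/3}\le\tfrac18 .
\]
Outside $S$, a pull of arm~1 has regret at least $1/4$. At an epoch of $S$ in phase $x$, every action has regret $\delta$ under one of the two values of $\xi_x$.

For $1\le j\le2M$, let $I_j=(2(j-1)L,2jL]$ and $W_j=S\cap((2j-1)L,2jL]$. Let $\mathcal F_j$ be generated by the seed and the observations before $I_j$, and let $\mathcal E_j$ be the event that $I_j$ lies inside one batch. The batch that contains the first epoch of $I_j$ is planned before that epoch. Hence $\mathcal E_j\in\mathcal F_j$, and on $\mathcal E_j$ all actions in $I_j$ are determined by $\mathcal F_j$.

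Consider a phase $x$ that occurs $n_x\ge1$ times in $W_j$. By \eqref{eq:short}, no epoch of $S$ before $I_j$ has phase $x$. In particular, each phase occurs in at most one of the sets $W_j$. Also,
\begin{equation}\label{eq:nx}
\delta n_x\le\frac{2\delta L}{T_1}=\frac1{256\,\delta^2}.
\end{equation}
Let $N_x$ be the number of pulls of arm~1 in phase $x$ before $I_j$. All of them are outside $S$. Let $X_1,X_2,\dots$ be the successive rewards of this effective arm, and put $\Lambda_i=2\delta\sum_{l\le i}(X_l-1/2)$. The prior and the likelihood both factor over phases, so the posterior log-odds of $\xi_x$ given $\mathcal F_j$ are $\Lambda_{N_x}$. The expected regret in phase $x$ is therefore at least
\begin{equation}\label{eq:phase}
\E\Big[\frac{N_x}4+\one_{\mathcal E_j}\frac{\delta n_x}{1+\exp|\Lambda_{N_x}|}\Big].
\end{equation}

Let $m=\lfloor1/(256\delta^2)\rfloor$, and let $\mathcal G_x$ be the event that $|\Lambda_i|\le1$ for all $i\le m$. We can write $\Lambda_i=2\delta^2\xi_xi+2\delta Z_i$, where $Z_i$ is a standard Gaussian random walk. Since $2\delta^2m\le1/2$, Kolmogorov's inequality gives $\PR(\mathcal G_x^c)\le16\delta^2m\le1/4$.

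On $\mathcal E_j\cap\mathcal G_x$, the quantity inside the expectation \eqref{eq:phase} is at least $\delta n_x/4$. Indeed, if $N_x>m$, this follows from the first term and \eqref{eq:nx}. If $N_x\le m$, it follows from the second term and $1+e<4$. Summing over phases, the expected regret under the prior is at least
\begin{equation}\label{eq:master}
\frac\delta4\sum_{j=1}^{2M}|W_j|\max\Big\{\PR(\mathcal E_j)-\frac14,\,0\Big\}.
\end{equation}

At most $M-1$ of the intervals $I_j$ are cut by a review, so $\sum_j\PR(\mathcal E_j)\ge M$. In case (a), the expression \eqref{eq:master} is thus at least $\delta VM/8$, as claimed.

In case (b), fix a static policy and an index $j$ for which $I_j$ is not cut. A translate of an $L$-tuned set is $L$-tuned, so we may translate $S$ to obtain $|W_j|\ge V$. Then \eqref{eq:master} is at least $3\delta V/16\ge\delta V/8$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two}}]
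Let $L=\lfloor H/(16M)\rfloor$. If $L<T_1$, then $H/M<16d$. The second term of $\Phi_M$ is then at most seven times the first, and Lemma~\ref{lem:base} suffices. Suppose that $L\ge T_1$.

Put $\eta=\lceil Q/H\rceil/Q\in[1/H,2/H]$. By B\'ezout's identity, $\eta=a_1/T_1+a_2/T_2$ for some integers $a_1,a_2$. Let $\theta=a_2/T_2$, and let $S$ be the set of integers $t$ for which the fractional part of $\theta t$ is less than $\eta L$. This set is sifted and satisfies \eqref{eq:tuned}.

Over a period of length $T_2$, the fractional parts are uniform on $\{0,1/q,\dots,(q-1)/q\}$ for some $q$. Hence $S$ has density at least $\eta L\ge L/H$. Any $L$ consecutive integers contain at least $L/(2T_2)$ full periods, and so at least $V=L^2/(2H)$ points of $S$. Since $L\ge H/(32M)$ and $T_1\ge d/2$, Lemma~\ref{lem:window}(a) gives
\[
\Ra\ge\frac{ML^2}{128H}\Big(\frac{T_1}L\Big)^{1/3}\ge c\,d^{1/3}\Big(\frac HM\Big)^{2/3}.
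\]
Combining this with Lemma~\ref{lem:base} proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clock}}]
We use the following theorem of Selberg \citep[Chapter~1]{Mont}. For every arc $I\subset\mathbb R/\Z$ and integer $G\ge2$, there is a real trigonometric polynomial $f\le\one_I$ of degree less than $G$ with $\int_0^1f=|I|-1/G$. We take $I=[1/G,3/G]$, so the constant coefficient of $f$ is $1/G$.

Let $\varepsilon=1/(288KM^2)$ and $D=\lceil C_K\varepsilon^{-3}\rceil$, with $C_K$ large enough that
\begin{equation}\label{eq:D}
3e^{-4D\varepsilon^2}<(2D+1)^{-K}.
\end{equation}
Since $M\ge2$, we can choose $A$, depending only on $K$, so that $B=M^A>576M(3D^2)^K$.

\emph{Choice of $L$.} Call an integer $L\in[1,G]$ \emph{resonant} if there are integers $j$ and $m_2,\dots,m_K$ with $0<|j|<G$, $|m_k|\le D$, and
\begin{equation}\label{eq:res}
T_1\mid j,\qquad T_k\mid j+2Lm_k\quad(2\le k\le K).
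\end{equation}
Fix $m_2,\dots,m_K$. Let $Q_0$ be the least common multiple of $T_1$ and the $T_k$ with $m_k=0$. Let $Q_1$ be that of the $T_k$ with $m_k\ne0$, or $1$ if there are none. Then $Q_0\ge B$ and $Q_0Q_1\ge Q\ge BG$.

By \eqref{eq:res}, $Q_0$ divides $j$, which leaves at most $2G/Q_0$ values of $j$. If $L\ne L'$ both satisfy \eqref{eq:res} with the same $j$, then $Q_1$ divides $2(L-L')\prod_{m_k\ne0}m_k$, so $|L-L'|\ge Q_1/(2D^K)$. The number of resonant integers is therefore at most
\[
\sum_{m_2,\dots,m_K}\frac{2G}{Q_0}\Big(1+\frac{2D^KG}{Q_1}\Big)\le(2D+1)^K\,\frac{(2+4D^K)G}B\le\frac{6(3D^2)^KG}B<\frac G{96M}.
\]
Since $G\ge96M$, the interval $[G/(48M),G/(24M)]$ contains at least $G/(96M)$ integers. Fix one of them, $L$, that is not resonant.

\emph{Choice of the frequencies.} Draw the $\theta_k$ independently and uniformly from $T_k^{-1}\Z/\Z$. Their sum $\eta$ is uniform on $Q^{-1}\Z/\Z$, so $\PR(\eta\in I)\le2/G+1/Q\le3/G$. Define
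\[
g=\prod_{k=2}^K\cos^{2D}(2\pi L\theta_k)=\prod_{k=2}^K\ \sum_{|m|\le D}4^{-D}\binom{2D}{D+m}e^{2\pi i\cdot2Lm\theta_k}.
\]
The expectation of $\exp\big(2\pi i(j\eta+2L\sum_{k\ge2}m_k\theta_k)\big)$ is $1$ if \eqref{eq:res} holds and $0$ otherwise. The coefficients of $g$ are nonnegative and $4^{-D}\binom{2D}D\ge1/(2D+1)$, so $\E g\ge(2D+1)^{-K}$. Because $L$ is not resonant, only the constant coefficient of $f$ contributes to $\E[f(\eta)g]$. Thus
\[
\E[\one_I(\eta)g]\ge\E[f(\eta)g]=\frac{\E g}G\ge\frac{(2D+1)^{-K}}G.
\]
On the other hand, $\cos^2(\pi y)\le e^{-4\|y\|^2}$ for all $y$. If every outcome with $\eta\in I$ had $\|2L\theta_k\|>\varepsilon$ for some $k\ge2$, the left side would be at most $3e^{-4D\varepsilon^2}/G$. This contradicts \eqref{eq:D}. Some outcome therefore satisfies all the requirements modulo $1$, and adding an integer to $\theta_1$ puts the sum itself in $[1/G,3/G]$.
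\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
Since $M\ge2$, any constant that depends on $K$ can be absorbed into a power $M^{C_K}$. Take $B$ from Lemma~\ref{lem:clock} and let $G=\lfloor H/B\rfloor$. If $T_1<B$, then $H\le B^K$. If $G<96MT_1$, then $H\le96MBd$. In both cases $\Phi_M\le M^{C_K}d(T/d)^{\gamma_M}$, and Lemma~\ref{lem:base} suffices.

Otherwise, Lemma~\ref{lem:clock} supplies $L$ and $\theta_1,\dots,\theta_K$, and $T_1\le L\le T/(4M)$. Let $h=144KM$, and divide the torus $(\mathbb R/\Z)^{K-1}$ into $h^{K-1}$ cubes of side $1/h$. One cube $\prod_{k\ge2}[\phi_k,\phi_k+1/h)$ contains the point $(t\theta_k)_{k\ge2}$ for at least $V=Lh^{1-K}$ epochs $t\in(L,2L]$. Define
\[
S_k=\big\{t\in\Z:\ t\theta_k\in[\phi_k-1/h,\ \phi_k+2/h]\pmod1\big\},\qquad S=\bigcap_{k\ge2}S_k .
\]
For $1\le j\le2M$, a shift by $2(j-1)L$ moves $t\theta_k$ by at most $2M/(288KM^2)=1/h$ modulo $1$. Hence every interval $((2j-1)L,2jL]$ contains at least $V$ points of $S$.

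Let $\theta=\sum_{k\ge2}\theta_k$ and $\eta=\theta_1+\theta$. Then $0<\eta\le3/G\le1/(8ML)$, and for $s,t\in S$,
\[
\|\theta(t-s)\|\le\frac{3K}h=\frac1{48M}\le\frac LG\le\eta L .
\]
So $S$ is $L$-tuned. Since $L\ge H/(96MB)$ and $T_1\ge d/K$, Lemma~\ref{lem:window}(a) gives
\[
\Ra\ge\tfrac1{64}Mh^{1-K}T_1^{1/3}L^{2/3}\ge M^{-C_K}d^{1/3}H^{2/3}.
\]
Combining this with Lemma~\ref{lem:base} proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:behrend}}]
Write $\theta=\sum_ia_i/q_i$ with integers $a_i$, and let $D=\lceil\sqrt{\log_2(r/\omega)}\,\rceil$. Let $v_i(t)\in\{0,\dots,2^D-1\}^D$ list the first $D$ digits, in base $2^D$, of the fractional part of $a_it/q_i$. This vector depends only on $t\bmod q_i$. Put $v(t)=\sum_iv_i(t)\in\Z^D$. The digits determine each fractional part up to a remainder in $[0,2^{-D^2})$, so
\begin{equation}\label{eq:digits}
v(s)=v(t)\quad\Longrightarrow\quad\|\theta(t-s)\|\le r2^{-D^2}\le\omega .
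\end{equation}

Define the \emph{signature} of $t$ to be $v(t)$ together with all the inner products $\langle v_i(t),v_j(t)\rangle$, $1\le i,j\le r$. The number of signatures is at most
\[
(r2^D)^D(D4^D)^{r^2}\le\omega^{-1}\exp\big(C_r\sqrt{\log(1/\omega)}\big),
\]
where we used $D^2\le\log_2(r/\omega)+2D$. Choose $t^*$ whose signature is the most frequent modulo $q_1\cdots q_r$, and write $v^*=v(t^*)$. Let $S_{ij}$ be the set of $t$ at which the five numbers
\[
\langle v_i(t),v_i(t)\rangle,\quad\langle v_j(t),v_j(t)\rangle,\quad\langle v_i(t),v_j(t)\rangle,\quad\langle v_i(t),v^*\rangle,\quad\langle v_j(t),v^*\rangle
\]
take the same values as at $t^*$. Membership in $S_{ij}$ depends only on $t\bmod q_iq_j$.

The intersection $S$ contains every $t$ with the signature of $t^*$, because for such $t$ we have $\langle v_i(t),v^*\rangle=\sum_l\langle v_i(t),v_l(t)\rangle$. This proves the density bound. For $t\in S$, every term on the right side of
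\[
|v(t)-v^*|^2=\sum_{i,j}\langle v_i(t),v_j(t)\rangle-2\sum_i\langle v_i(t),v^*\rangle+|v^*|^2
\]
has the same value as at $t^*$, where the total is zero. Hence $v(t)=v^*$ throughout $S$, and \eqref{eq:digits} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:short}}]
Let $r=\max\{4,\lceil2/a\rceil\}$ and $y=T^{(1-a)/(r-2)}$, so that $y\le T^{a/2}$. Let $q_1,q_2$ be the two largest primes not exceeding $T^{a/2}$, and let $q_3,\dots,q_r$ be further distinct primes in $[y/2,y]$. For large $T$, the prime number theorem shows that this is possible and that $q_1,q_2\ge T^{a/2}/2$.

Set $T_1=q_1q_2$, and add one further arm of period $q_iq_j$ for each pair $i<j$. Then $K=1+\binom r2$, no period exceeds $T_1$, $d=\Theta(T^a)$, and $H=Q=q_1\cdots q_r\in[2^{-r}T,T]$.

Let $L=\lfloor Q/(16M)\rfloor$. As in the proof of Theorem~\ref{thm:two}, Lemma~\ref{lem:base} handles the first term of $\Phi_M$ and the case $L<T_1$. Suppose that $L\ge T_1$. Put $\eta=1/Q$ and $\omega=\eta L\in[1/T,1/2]$. In both applications below, Lemma~\ref{lem:behrend} gives density at least $\kappa\omega$, with $\kappa=e^{-C_a\sqrt{\log T}}$.

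\emph{Adaptive reviews.} Let $Q'=q_3\cdots q_r$. Since $M\le d/(16K)\le T_1/16$, we have $L\ge Q'$. Write $\eta=a_1/T_1+\theta$ with $a_1\in\Z$ and $\theta\in(Q')^{-1}\Z$. Apply Lemma~\ref{lem:behrend} to $q_3,\dots,q_r$, and take $S_k=\Z$ for the arms that it does not use. The resulting set $S$ is $L$-tuned and has period $Q'\le L$. Any $L$ consecutive integers therefore include at least $\kappa L^2/(2Q)$ of its points. By Lemma~\ref{lem:window}(a),
\[
\Ra\ge\frac{\kappa ML^2}{128Q}\Big(\frac{T_1}L\Big)^{1/3}\ge c_a\,\kappa\,d^{1/3}\Big(\frac HM\Big)^{2/3}.
\]

\emph{Static reviews.} Apply Lemma~\ref{lem:behrend} to all $r$ primes with $\theta=\eta$. The resulting set $S$ is $L$-tuned and contains at least $\kappa L$ residue classes modulo $Q$. Any two of them are within distance $L$ modulo $Q$, so they all lie among $2L+1\le3L$ consecutive residues. Some $L$ consecutive integers therefore include at least $\kappa L/3$ points of $S$. By Lemma~\ref{lem:window}(b),
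\[
\Rs\ge\frac{\kappa L}{192}\Big(\frac{T_1}L\Big)^{1/3}\ge c_a\,\kappa\,d^{1/3}\Big(\frac HM\Big)^{2/3}.
\]
Enlarging $C_a$ absorbs the remaining constants and the logarithmic factor in Lemma~\ref{lem:base}.
\end{proof}

\end{document}
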